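# NEAR-OPTIMAL APPROXIMATION RATIOS FOR SAMPLING AND LINEAR RECOVERY OF GRAPH SIGNALS UNDER $\ell_1$ NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to choose an $m\times k$ row submatrix $C$ of an $n\times k$ matrix so as to maximize $\alpha(C)=\min_{\|x\|_2=1}\|Cx\|_1$. Wu, Chen and Zhang [1] used this $\ell_1$ analog of the smallest singular value for sampling noisy $k$-bandlimited graph signals. When $m=k$, their local search has approximation ratio $1/((1+\epsilon)k)$. We prove that 1) for general integer matrices this ratio is optimal, including its constant, because the ratio $(1+\epsilon)/k$ is NP-hard; 2) when recovery is linear, a greedy algorithm has ratio $(m-k+1)/((1+\epsilon)\sqrt2\,m)$ for every $m\ge k$, while $(1+\epsilon)(m-k+1)/m$ is NP-hard for general matrices and $m$ polynomial in $k$; and 3) for such $m$, the ratio $(m-k+1)/k^{1-\epsilon}$ is NP-hard even for the $k$ lowest frequencies of an unweighted regular graph.

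***Index Terms***— Graph Signal Sampling, Hardness of Approximation, Local Search, Greedy Algorithm, Submatrix Selection

## 1. INTRODUCTION

A $k$-bandlimited graph signal is determined by its values at $k$ suitable nodes, but the effect of noise depends strongly on which nodes are chosen [2]. Wu, Chen and Zhang [1] chose the nodes by a local search on volume and proved an approximation ratio of order $1/k$. Their analysis goes through the quantity $\alpha$, which measures robustness to noise of bounded $\ell_1$ norm. They suspected that simple greedy methods cannot beat $1/k$, and announced an example where their own algorithm loses a factor $k$ in $\alpha$. They left the case of $m>k$ samples open.

We address both questions for $\ell_1$ noise. First, we show that the factor $k$ in $\alpha$ is unavoidable for *every* polynomial time algorithm on general matrices, unless P = NP. Second, for linear recovery from $m>k$ samples, we determine the best ratio within a factor $\sqrt2$. It is about $(m-k+1)/m$. The algorithm rests on a Carathéodory type lemma for vector coefficients, whose bound does not depend on their dimension. Third, we show that the hardness survives, up to a factor $k^\epsilon$, for the Laplacian eigenvectors of an unweighted graph.

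## 2. BACKGROUND AND PREVIOUS WORKS

Let $A$ be an $n\times k$ matrix of rank $k$ with rows $a_i^T$. For graph signals, the columns of $A$ are $k$ orthonormal eigenvectors of the graph. We choose a set $I$ of $m$ rows and observe $Cx+e$, where $C=A_I$ and $\|e\|_1\le1$. Throughout, $s=m-k\ge 0$.

**Definition 1.** *For $C\in\mathbb R^{m\times k}$, let*
$$\alpha(C)=\min_{\|x\|_2=1}\|Cx\|_1,\qquad \frac1{\beta(C)}=\min_{G:\,GC=\mathrm{Id}}\ \max_j\|g_j\|_2,$$
*where $g_j$ is the $j$th column of $G$. We set $\beta(C)=0$ if $C$ has rank less than $k$.*

The best linear estimator of $x$ has worst-case error exactly $1/\beta(C)$. The best unrestricted estimator has worst-case error between $1/\alpha(C)$ and $2/\alpha(C)$. Since $x=GCx$, we have $\beta\le\alpha$. For square $C$ we have $\beta=\alpha$, which is equivalent to Lemma 2 of [1]. An algorithm has *ratio* $r$ for $\alpha$ or $\beta$ if its output always has at least $r$ times the optimal value.

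The algorithm of [1] returns a square submatrix $C$ of local $(1+\epsilon)$-maximum volume, in the sense of [3]. By Cramer's rule, each row of $A$ is a combination of the rows of $C$ with coefficients at most $1+\epsilon$ in absolute value. Hence $|a_i^Tx|\le(1+\epsilon)\|Cx\|_1$. Summing over the rows of any $k\times k$ submatrix $C'$ gives
$$\alpha(C)\ge\frac{\alpha(C')}{(1+\epsilon)k}.\tag{1}$$

To our knowledge, earlier hardness results for minimizing a norm of the inverse under a cardinality constraint exclude only constant factors [4, 5, 6]. Much stronger hardness is known under partition constraints [7]. When rows may be repeated, the ratio $(m-k+1)/m$ is achievable for the mean square error [6], and $1-\sqrt{(k-1)/m}$ is achievable for $\sigma_{\min}$ [8]. Reis and Rothvoss [9] showed that $O(k)$ reweighted rows preserve $\|Ax\|_1$ up to a constant. Their construction takes exponential time and does not cover $m$ close to $k$.

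We borrow several ideas. Encoding set cover by sparse solutions of linear equations follows [10]. Lemma 1 is the rank-preserving map of Gabizon and Raz [11], used for matroid truncation as in [12]. Our reductions exploit the hardness of detecting degenerate solutions of a linear system, which goes back to [13]. The averaging step in Lemma 2 adapts greedy row removal [14, 15].

## 3. HARDNESS AND A GREEDY ALGORITHM

We begin with the hardness result. Call a sample size $m=m(k)\ge k$ *admissible* if it is bounded by a polynomial in $k$ and computable in time polynomial in $k$.

**Theorem 1.** *Fix $0<\epsilon<1$ and an admissible $m$. For integer matrices $A$ of rank $k$, it is NP-hard to distinguish the following cases:*

*(a) some set $I$ of $m$ rows has $\beta(A_I)\ge(1-\epsilon)m$;*

*(b) every set $I$ of $m$ rows has $\alpha(A_I)\le m-k+1$.*

*Moreover, unless P = NP, no polynomial time algorithm has ratio $(1+\epsilon)(m-k+1)/m$ for $\alpha$ or for $\beta$.*

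For $m=k$, Theorem 1 and (1) show that the approximation threshold for $\alpha$ is exactly $1/k$.

We reduce from the following problem, which is NP-hard for every fixed integer $c\ge2$ ([16]; see also [10]). Given nonempty sets $S_1,\dots,S_N\subseteq U=\{1,\dots,u\}$ and an integer $r\le N$, distinguish:

- **Yes:** $U$ is a disjoint union of at most $r$ of the sets.
- **No:** $U$ cannot be covered by fewer than $cr$ of the sets.

In the reduction, one coordinate of the signal is estimated by averaging many samples, all of which contain the same unknown offset. A small cover lets us measure this offset with few samples. Without one, measuring it uses up $k-1$ samples.

**Lemma 1.** *Let $\xi=(uD)^D+1$, and let $\Phi$ be the $D\times u$ matrix with $\Phi_{ab}=\xi^{ab}$. Then $\Phi$ maps any $d\le D$ linearly independent vectors of $\{0,1\}^u$ to linearly independent vectors.*

*Proof.* Let the vectors be the columns of $W$. Regard the determinant of the first $d$ rows of $\Phi W$ as a polynomial in $\xi$. After invertible column operations, the last nonzero entries of the columns of $W$ lie in distinct positions $b_1<\dots<b_d$. The $(a,j)$ entry of $\Phi W$ then has degree $ab_j$. By the rearrangement inequality, the diagonal term is the unique term of highest degree in the determinant. So the polynomial is nonzero.

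For the original $W$, its coefficients are integers of absolute value at most $d!\,u^d<\xi$. A nonzero integer root must divide the lowest nonzero coefficient, so $\xi$ is not a root. $\square$

*Proof of Theorem 1.* Take $c\ge2/\epsilon$, $D=cr$ and $k=D+1$. Put $p_j=\Phi\mathbf 1_{S_j}$ and $t=\Phi\mathbf 1_U$, and set
$$\Delta=(D\|t\|_\infty)^D,\qquad L=cmD^2\Delta,\qquad H=2mL\Delta .$$
If the rows of a matrix are taken from the $p_j$, $t$ and the unit vectors of $\mathbb R^D$, then all its minors are at most $\Delta$ in absolute value.

Write vectors of $\mathbb R^k$ as $(x,y)\in\mathbb R\times\mathbb R^D$, and let $y_0=0$. The rows of $A$ are the following linear forms:

- a *set row* $H^2\,p_j^Ty$ for each $j$;
- a *pair row* $x-H\,t^Ty+L(y_a-y_b)$ for each $(a,b)\in\{0,\dots,D\}^2$, with the row $(0,0)$ included $m$ times.

The matrix has rank $k$ and polynomial bit size.

*Yes instances.* Let $J$ index a disjoint cover with $|J|\le r$. Then $t=\sum_{j\in J}p_j$, and these $p_j$ are independent by Lemma 1. Complete them by unit vectors $e_{a_1},\dots,e_{a_d}$, where $d=D-|J|$, to the rows of an invertible matrix $M$.

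Select the set rows in $J$, the pair rows $(a_1,0),(a_2,a_1),\dots,(a_d,a_{d-1}),(0,a_d)$, and $s$ copies of the row $(0,0)$. These are $m$ rows, of which $m'=m-|J|\ge(1-1/c)m$ are pair rows. Let $v_1,\dots,v_{m'}$ be the values of the pair rows in this order, and let $\bar v$ be their mean. Let $w_j$ be the values of the set rows. Then
$$x=\bar v+\frac1H\sum_{j\in J}w_j,\qquad p_j^Ty=\frac{w_j}{H^2},\qquad y_{a_i}=\frac1L\sum_{l\le i}(v_l-\bar v).\tag{2}$$
Together with $M^{-1}$, these formulas define a linear estimator.

Change one sample by $1$. The estimate of $x$ changes by at most $1/m'$. Each of the other $D$ quantities in (2) changes by at most $1/L$. The entries of $M^{-1}$ are bounded by $\Delta$, so the estimate of $y$ changes by at most $D^2\Delta/L=1/(cm)$ in $\ell_1$ norm. Therefore
$$\beta(A_I)\ge \frac{m'}{1+1/c}\ge(1-2/c)m\ge(1-\epsilon)m.$$

*No instances.* Let $I$ be any set of $m$ rows, and let $F$ be the span of those $p_j$ whose set rows are in $I$.

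If $F=\mathbb R^D$, then $I$ has at most $m-D=s+1$ pair rows. The vector $(1,0)$ shows that $\alpha(A_I)\le s+1$.

If $t\notin F$, take a basis of $F$ among the sampled $p_j$. Add $t$, and complete by unit vectors to the rows of an invertible matrix. A column of its adjugate is an integer vector $y\perp F$ with $|t^Ty|\ge1$ and $\|y\|_\infty\le\Delta$. Put $x=H\,t^Ty$. At $(x,y)$ the sampled set rows vanish, and the sampled pair rows have total absolute value at most $2mL\Delta=H\le|x|$. So $\alpha(A_I)\le1$.

Thus $\alpha(A_I)>s+1$ forces $t\in F\ne\mathbb R^D$. In that case, choose a basis $\{p_j:j\in J'\}$ of $F$, so that $|J'|<D$. The vectors $\mathbf 1_{S_j}$, $j\in J'$, are independent, and by Lemma 1 their span contains $\mathbf 1_U$. Hence these fewer than $cr$ sets cover $U$. This proves (b) for No instances.

Finally, suppose an algorithm has ratio $(1+\epsilon)(s+1)/m$. Run the reduction with an $\epsilon'$ satisfying $(1+\epsilon)(1-\epsilon')>1$. On a Yes instance the output has $\alpha(A_I)>s+1$, so $t\in F\neq\mathbb R^D$. This condition can be tested in polynomial time and never holds on a No instance. $\square$

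**Remark.** Both (1) and this proof remain valid when the recovery error is measured in any $\ell_p$ norm, $1\le p\le\infty$. So $k$ is also the exact approximation factor for choosing a square submatrix whose inverse has the smallest matrix $1$-norm, or the smallest largest entry.

Also, in case (a) with $m=k$ we have $\sigma_{\min}(A_I)\ge(1-\epsilon)\sqrt k$. Hence the guarantee $\alpha(C)\ge\sigma_{\min}(C_{\rm opt})/((1+\epsilon)\sqrt k)$ in Theorem 2 of [1] has the optimal constant too, unless P = NP.

We now give an algorithm for all $m\ge k$. It first finds an estimator that may use every row, and then removes rows from it.

---

**Algorithm 1** Initialization

**Input:** Rational $A$ of rank $k$, sample size $m$, parameter $\epsilon$

**Output:** Vectors $h_1,\dots,h_n\in\mathbb R^k$ and a scale $\lambda$

1. Find a rational feasible point, within a factor $1+\epsilon$ of optimal, for the convex program
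$$\min\ \tau\quad\text{subject to}\quad \sum_ig_ia_i^T=\mathrm{Id},\quad \max_i\|g_i\|_2\le\tau,\quad \sum_i\|g_i\|_2\le m\tau .$$
2. Choose a rational $\lambda$ between $\sqrt2\,m\tau/(s+1)$ and $1+\epsilon$ times this number. Output $h_i=g_i/\lambda$ and $\lambda$.

---

For the current vectors $h_j$, write $b_j=\|h_j\|_2$ and
$$\phi(\rho)=\sum_{j:\,0<b_j<\rho}\Big(1-\frac{b_j^2}{\rho^2}\Big).$$
This function is continuous and nondecreasing, and it vanishes near $0$.

---

**Algorithm 2** Greedy Removal

**Input:** Rows $a_i^T$, vectors $h_i$ of norm at most $1$, parameter $\epsilon$

**Output:** Modified vectors $h_i$

1. If $\phi(1/\sqrt2)\le k$, stop.
2. Find $\rho<1/\sqrt2$ with $\phi(\rho)=k$. Let $S=\{j:0<b_j<\rho\}$. Let $\Pi$ be the orthogonal projector of $\mathbb R^S$ onto $\{z:\sum_{j\in S}z_ja_j=0\}$.
3. For $i\in S$ with $\Pi_{ii}>0$ and $0\le\theta\le1$, define the move $(i,\theta)$ as the simultaneous update
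$$h_j\leftarrow h_j-\theta\,\frac{\Pi_{ij}}{\Pi_{ii}}\,h_i\qquad(j\in S).$$
Choose the $i$ for which the move $(i,1)$ makes $\sum_{j\in S}\|h_j\|_2^2$ smallest.
4. If the move $(i,1)$ keeps all norms at most $1+\epsilon$, perform it. Otherwise, find by bisection a move $(i,\theta)$ after which the largest norm in $S$ lies in $[1,1+\epsilon]$, and perform that move. Return to step 1.

---

The sampling set consists of the indices with $h_i\ne0$, padded arbitrarily to size $m$.

## 4. ANALYSIS OF THE ALGORITHM

**Theorem 2.** *Let $A$ be rational of rank $k$, and let $k\le m\le n$ and $0<\epsilon<1$. Algorithms 1 and 2, run with parameter $\epsilon/7$, take time polynomial in the size of $A$ and in $\log(1/\epsilon)$. They return a set $I$ of $m$ distinct rows with*
$$\beta(A_I)\ge\frac{m-k+1}{(1+\epsilon)\sqrt2\,m}\ \max_{|I'|=m}\beta(A_{I'}).$$

By Theorem 1, this ratio is within $\sqrt2+O(\epsilon)$ of the best possible for every admissible $m$, unless P = NP. Before the proof, we record what it gives for unrestricted recovery.

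**Corollary 1.** *The same algorithm has ratio*
$$\frac{s+1}{(1+\epsilon)\sqrt2\,m\,\min\{\sqrt k,\,1+\sqrt s\}}$$
*for $\alpha$.*

*Proof.* Let $C$ be optimal for $\alpha$. Its range has dimension $k$ and codimension $s$ in $\ell_1^m$. By the Kadec–Snobar theorem and its version for finite codimension [17, III.B], there is a projection $Q$ onto this range with $\|Q\|_{1\to1}\le\min\{\sqrt k,1+\sqrt s\}$. The left inverse $C^+Q$ of $C$ has columns of norm at most $\|Q\|_{1\to1}/\alpha(C)$. Now apply Theorem 2 and $\beta\le\alpha$. $\square$

Theorem 2 follows from the next lemma. For scalar $h_i$, a vertex of a linear program gives such a statement with $1$ in place of $\sqrt2$. For $h_i\in\mathbb R^k$, that argument faces $k^2$ equations and would give $k^2$ in place of $k$.

**Lemma 2** (Key lemma). *Let $a_1,\dots,a_n\in\mathbb R^k$. Let $h_1,\dots,h_n$ be vectors of norm at most $1$ in any Euclidean space, and put $W=\sum_i\|h_i\|_2$. Algorithm 2 stops after at most $n$ moves, preserves $\sum_ih_ia_i^T$, and keeps all norms at most $1+\epsilon$. When it stops, fewer than $k+\sqrt2\,W$ vectors are nonzero.*

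*Proof.* Each move preserves $\sum_jh_ja_j^T$, because $\sum_{j\in S}\Pi_{ij}a_j=0$. Each move also brings some index of $S$ to norm $0$ or to norm at least $1$, and such an index never belongs to $S$ again. So there are at most $n$ moves. The norm bound is enforced by step 4.

To count the nonzero vectors, put $\gamma=1/\sqrt2$. For $0<\rho\le\gamma$ define
$$q_\rho(b)=\frac{b^2}{2\rho}+\frac\rho2,\qquad
\psi_\rho(b)=\begin{cases}0,&b=0,\\ q_\rho(b),&0<b<\rho,\\ b,&\rho\le b<1,\\ \gamma,&b\ge1.\end{cases}$$
Using $b\le q_\rho(b)$ and $1/(2\rho)\ge\gamma$, we obtain
$$\psi_\rho(b)\le q_\rho(b)\ \text{ for all } b,\qquad \psi_\rho(b)\le q_\rho(b)-\frac\rho2\ \text{ if } b=0\text{ or }b\ge1.\tag{3}$$
Our potential is
$$\Psi=\min_{0<\rho\le\gamma}F(\rho),\qquad\text{where}\quad F(\rho)=\sum_j\psi_\rho(b_j)-\frac{k\rho}2 .$$
We have $F'(\rho)=(\phi(\rho)-k)/2$. So the minimum is attained at the $\rho$ of step 2 if the algorithm continues, and at $\gamma$ if it stops. Initially $F(\rho)\le W-k\rho/2$ for small $\rho$, so $\Psi<W$.

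*A move does not increase $\Psi$.* Let $\rho,S,\Pi$ be as in step 2, and put $E=\sum_{j\in S}b_j^2$. The equation $\phi(\rho)=k$ says that $E=\rho^2(|S|-k)$. Since $E>0$, we get $\operatorname{tr}\Pi\ge|S|-k>0$, so step 3 has a candidate.

Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the move $(i,1)$ changes $E$ by
$$\delta_i=\frac{b_i^2-2\sum_{j\in S}\Pi_{ij}\langle h_i,h_j\rangle}{\Pi_{ii}} .$$
A row of $\Pi$ with $\Pi_{ii}=0$ vanishes, and $\Pi$ is positive semidefinite. Hence
$$\sum_{i:\,\Pi_{ii}>0}\Pi_{ii}\,\delta_i\le E-2\sum_{i,j\in S}\Pi_{ij}\langle h_i,h_j\rangle\le E\le\rho^2\operatorname{tr}\Pi .$$
So the chosen $i$ has $\delta_i\le\rho^2$. The value of $E$ after the move $(i,\theta)$ is convex in $\theta$. The move actually performed therefore increases $E$ by at most $\rho^2$, and increases $\sum_{j\in S}q_\rho(b_j)$ by at most $\rho/2$.

Before the move, $\psi_\rho(b_j)=q_\rho(b_j)$ on $S$. After it, some index of $S$ has norm $0$ or at least $1$, and by (3) this index recovers the loss of $\rho/2$. Thus $F(\rho)$ does not increase, and neither does $\Psi$.

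*The final count.* For every $b>0$,
$$\psi_\gamma(b)\ge\gamma-\frac\gamma2\max\Big\{0,\,1-\frac{b^2}{\gamma^2}\Big\}.$$
Suppose $n'$ vectors are nonzero at the end. Since $\phi(\gamma)\le k$,
$$W>\Psi=F(\gamma)\ge\gamma n'-\frac\gamma2\phi(\gamma)-\frac{k\gamma}2\ge\gamma(n'-k).$$
This gives $n'<k+\sqrt2\,W$. $\square$

*Proof of Theorem 2.* Let $\eta=\epsilon/7$, and let $\beta^*$ be the optimum. An optimal estimator, padded with zero columns, is feasible in Algorithm 1 with $\tau=1/\beta^*$. So the computed value satisfies $\tau\le(1+\eta)/\beta^*$.

Since $\lambda\ge\tau$, the vectors $h_i$ have norm at most $1$, and $W\le m\tau/\lambda\le(s+1)/\sqrt2$. By Lemma 2, fewer than $k+s+1$ of them remain nonzero, that is, at most $m$. The final vectors $\lambda h_i$, $i\in I$, are the columns of a left inverse of $A_I$. Their norms are at most
$$(1+\eta)\lambda\le\frac{(1+\eta)^3\sqrt2\,m}{(s+1)\beta^*}.$$
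As $(1+\eta)^3\le1+\epsilon$, the ratio follows.

For the running time, Algorithm 1 minimizes a norm over a rational affine space, which the ellipsoid method does in polynomial time [18]. In Algorithm 2, the number $\rho^2$ is rational and is found by sorting the $b_j^2$. The norms are Lipschitz in $\theta$ with constant $\max_j|\Pi_{ij}|/\Pi_{ii}$, and $\Pi$ depends only on a submatrix of $A$. So bisection finds a $\theta$ with polynomially many bits. Each of the at most $n$ moves multiplies $[h_1,\dots,h_n]$ by a rational matrix of polynomial size, so all numbers have polynomial size. $\square$

## 5. HARDNESS ON UNWEIGHTED GRAPHS

The matrices of Theorem 1 have exponentially large entries, and their columns are not orthonormal. We now treat actual graph signals. The input is a graph and a bandwidth $k$ such that the $k$th and $(k+1)$st smallest Laplacian eigenvalues differ. The columns of $A$ are orthonormal eigenvectors for the $k$ smallest eigenvalues. For a regular graph, they also belong to the $k$ largest adjacency eigenvalues.

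We will use a perturbation bound. If each row of $C'$ is within Euclidean distance $\delta$ of the corresponding row of $C$, then
$$|\alpha(C)-\alpha(C')|\le m\delta,\qquad|\beta(C)-\beta(C')|\le m\delta.\tag{4}$$
The first bound is the triangle inequality. For the second, suppose $m\delta<\beta(C)$ and let $G$ be an optimal left inverse of $C$. Then $\|GC'-\mathrm{Id}\|\le m\delta/\beta(C)$, so the left inverse $(GC')^{-1}G$ gives $\beta(C')\ge\beta(C)-m\delta$. Now exchange $C$ and $C'$.

For orthonormal columns the optimum is at least $1/\sqrt n$, since a maximum volume submatrix satisfies $\|Cx\|_1\ge\|Ax\|_\infty$. By (4), Theorem 2 therefore applies to graphs after rounding the eigenvectors.

**Theorem 3.** *Fix $0<\epsilon<1$ and an admissible $m$, and consider connected, regular, simple unweighted graphs. Unless P = NP, no polynomial time algorithm has ratio $(m-k+1)/k^{1-\epsilon}$ for $\alpha$ or for $\beta$. For $m=k$, under the Exponential Time Hypothesis, no polynomial time algorithm has ratio $\omega((\log k)/k)$.*

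*Proof.* Let $\Gamma$ be a weakly connected directed graph on $\{0,\dots,\nu\}$. It is NP-hard to decide whether $\Gamma$ has a directed Hamiltonian path from $0$ to $\nu$. Under the Exponential Time Hypothesis, this cannot be done in time $O(2^{\kappa\nu})$ for some $\kappa>0$ [19, Ch. 14]. Let $K$ be a positive integer, and put $k=K(\nu+1)+2$ and $L=K^2\nu$.

*Step 1: a space of signals.* The signals have $k$ parameters: $w$, $x$, and $z_l,y_{l,1},\dots,y_{l,\nu}$ for each *copy* $l=1,\dots,K$. Set $y_{l,0}=z_0=z_{K+1}=0$. The nodes and their values are:

- one *reference node*, with value $w$;
- an *arc node* for each copy $l$ and each arc $a\to b$, with value $w+L(y_{l,b}-y_{l,a}-z_l)$;
- *ring nodes* $l=0,\dots,K$, with values $x+(z_{l+1}-z_l)/m$;
- $R$ *target nodes*, each with value $T=x+\sum_l(y_{l,\nu}-\nu z_l)$.

Here $R=n_0(6L\nu m)^2K^2$, where $n_0$ is the number of non-target nodes. Put $n=n_0+R$. Since $\Gamma$ is weakly connected, the values determine the parameters. The signals thus form a $k$-dimensional subspace of $\mathbb R^n$. It contains the constant vector, given by $w=x=1$ and $y=z=0$. Let the columns of $V$ be an orthonormal basis of this subspace.

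*Step 2: a Hamiltonian path gives a good set.* Let $I_0$ consist of the reference node, all ring nodes, and the arcs of the path in every copy. These $k$ samples determine the parameters, in the order $w,x,z,y$. In particular, $x$ is the mean of the ring samples, and
$$T=x+\frac1L\sum_{\text{sampled arcs}}(\text{sample}-w).$$

Consider the signal $f$ that equals $1$ at one node of $I_0$ and $0$ at the others. The formula gives $|T|\le1/K$. We also have $|w|\le1$, $|z_l|\le m$ and $|y_{l,a}|\le2\nu m$. So every non-target value is at most $6L\nu m$ in absolute value, and $\|f\|_2^2\le2R/K^2$. The coordinate vectors of these $k$ signals are the columns of $V_{I_0}^{-1}$. Hence
$$\beta(V_{I_0})\ge K/\sqrt{2R}.\tag{5}$$

*Step 3: a good set contains a Hamiltonian path.* Let $I$ be a multiset of $m$ nodes. Suppose that in no copy do the sampled arcs form a directed Hamiltonian path from $0$ to $\nu$. We claim that
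$$\alpha(V_I)\le(s+2)/\sqrt R.\tag{6}$$
We may assume that $V_I$ has rank $k$. The target rows are identical, so $I$ contains at most $s+1$ of them. Every signal has $\|f\|_2\ge\sqrt R\,|T|$. We exhibit a signal proving (6) in each of three cases, setting all unmentioned parameters to $0$.

- Every copy has at least $\nu+1$ sampled arcs. Then there are at most $s+2$ other samples. Take $x=1$.
- In some copy $l$, the sampled arcs do not connect all vertices. Put $y_{l,a}=1$ on a component that does not contain $0$. This nonzero signal vanishes on all sampled non-target nodes. Full rank gives $T\ne0$, and $\|f_I\|_1\le(s+1)|T|$.
- In some copy $l$, the sampled arcs form a spanning tree. Put $z_l=1$ and solve $y_{l,b}-y_{l,a}=1$ along the arcs of the tree. Then $T=y_{l,\nu}-\nu$ is an integer. It vanishes only if the tree is a directed Hamiltonian path from $0$ to $\nu$, so $|T|\ge1$. The sampled arc and reference nodes vanish, and the ring samples contribute at most $1$. Thus $\|f_I\|_1\le(s+1)|T|+1\le(s+2)|T|$.

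These cases are exhaustive, so (6) holds.

*Step 4: a graph.* Let $P=VV^T$, which is rational and satisfies $P\mathbf 1=\mathbf 1$. Let $J$ be the all-ones matrix and $Q=36mn^2$. Round down the off-diagonal entries of $Q(2J+P)$, and adjust the diagonal to keep every row sum equal to $Q(2n+1)$. This gives a symmetric integer matrix $B$ with entries in $[Q,4Q]$ and
$$\|B/Q-(2J+P)\|\le2n/Q\le1/4 .$$
The eigenvalues of $2J+P$ are $2n+1$, then $1$ with multiplicity $k-1$, then $0$. So $B/Q$ has $k$ eigenvalues at least $3/4$, and the rest lie in $[-1/4,1/4]$. By the Davis–Kahan theorem [20], its top $k$ eigenspace has an orthonormal basis $V'$ with
$$\|V-V'\|\le4n/Q\le1/(9m\sqrt R).\tag{7}$$

Choose a prime $q$ between $4Q$ and $8Q$. We replace each node by two clusters and join the clusters by standard point–line incidence graphs. The vertex set is $\{0,1\}\times\{1,\dots,n\}\times\mathbb F_q^2$. Join $(0,i,a,b)$ to $(1,j,a',b')$ when
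$$b+b'-aa'\in\{0,\dots,B_{ij}-1\}\pmod q .$$
The graph is simple and regular, and can be built in time polynomial in $K$ and $\nu$.

On vectors that are constant on every cluster, the adjacency matrix acts as $q\begin{pmatrix}0&B\\B&0\end{pmatrix}$. To bound it on the orthogonal complement, let $M_c$ be the symmetric matrix of the relation $b+b'-aa'=c$ on $\mathbb F_q^2$. Counting common neighbors gives
$$M_c^2=q\,\mathrm{Id}+J_{q^2}-\mathrm{Id}_q\otimes J_q .$$
So $M_c$ has norm at most $\sqrt q$ on vectors of mean zero. The adjacency matrix therefore has norm at most $\sqrt q\,Q(2n+1)\le qQ/4$ on the complement.

Hence exactly $k$ adjacency eigenvalues are at least $3qQ/4$, and the others are at most $qQ/4$. The largest is simple, so the graph is connected. For a suitable orthonormal basis of the top $k$ eigenspace, the row of $A$ at any vertex with label $i$ is the $i$th row of $V'$ divided by $\sqrt2\,q$. Neither $\alpha$ nor $\beta$ depends on the choice of basis.

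*Step 5: the gap.* Measure $\alpha$ and $\beta$ in units of $1/(q\sqrt{2R})$. If $\Gamma$ has the required path, then (4), (5) and (7) give a set of $k$ vertices with $\beta\ge K/2$. Adding $s$ vertices does not decrease $\beta$. By (4), (6) and (7), any $m$ vertices with $\alpha>s+3$ exhibit such a path in one copy. So an algorithm with ratio greater than $6(s+1)/K$ solves the Hamiltonian path problem.

Note that $k\le4K\nu$. For the first claim, take $K$ to be a sufficiently large fixed power of $\nu$. Then $k^{1-\epsilon}<K/6$ for large $\nu$.

For the second claim, take $K=\lceil2^{\zeta\nu}\rceil$ with a fixed $\zeta>0$. Then $(\log_2k)/k\ge\zeta/(4K)$, so a ratio $\omega((\log k)/k)$ exceeds $6/K$ for large $\nu$. The total running time is $2^{O(\zeta\nu)}$, where the implied constant does not depend on $\zeta$. For small $\zeta$ this contradicts the hypothesis. $\square$

## 6. DISCUSSION

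Under $\ell_1$ noise with $m=k$, the local search of [1] is an optimal polynomial time approximation algorithm for general matrices, unless P = NP. On unweighted graphs it is optimal up to a factor $k^\epsilon$, and up to a logarithmic factor under the Exponential Time Hypothesis. With more samples and linear recovery, the threshold for general matrices lies between $(m-k+1)/(\sqrt2\,m)$ and $(m-k+1)/m$.

Three gaps remain. We do not know whether $\sqrt2$ can be replaced by $1$ in Lemma 2. For nonlinear recovery with $m>k$, Theorem 1 and Corollary 1 differ by a factor of order $\min\{\sqrt k,\sqrt{m-k}\}$. Finally, we have not shown that $1/k$ is optimal for $\sigma_{\min}$ itself, where our construction gives a gap of only about $\sqrt k$.

## 7. REFERENCES

[1] C. Wu, W. Chen, and J. Zhang, "Greedy algorithm with approximation ratio for sampling noisy graph signals," in *Proc. IEEE ICASSP*, 2018.

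[2] S. Chen, R. Varma, A. Sandryhaila, and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[3] C.-T. Pan, "On the existence and computation of rank-revealing LU factorizations," *Linear Algebra Appl.*, vol. 316, 2000.

[4] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems," *Theoret. Comput. Sci.*, vol. 410, 2009.

[5] I. C. F. Ipsen and A. K. Saibaba, "Many (most?) column subset selection criteria are NP hard for a few columns," arXiv:2511.02740, 2025.

[6] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, vol. 47, 2022.

[7] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

[8] L. C. Lau, R. Wang, and H. Zhou, "Experimental design using interlacing polynomials," arXiv:2410.11390, 2024.

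[9] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[10] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. System Sci.*, vol. 54, 1997.

[11] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[12] D. Lokshtanov, P. Misra, F. Panolan, and S. Saurabh, "Deterministic truncation of linear matroids," *ACM Trans. Algorithms*, vol. 14, 2018.

[13] R. Chandrasekaran, S. N. Kabadi, and K. G. Murty, "Some NP-complete problems in linear programming," *Oper. Res. Lett.*, vol. 1, 1982.

[14] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, vol. 422, 2007.

[15] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

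[16] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. ACM STOC*, 1993.

[17] P. Wojtaszczyk, *Banach Spaces for Analysts*, Cambridge University Press, 1991.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[19] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

[20] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.
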